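\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\NN{\mathbb{N}}
\def\fq{\mathscr{F}}
\def\one{\mathbf{1}}
\def\d{\mathrm{d}}

\begin{document}
\title{A short proof of the optimal stopping theorem for discounted semi-Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} This paper gives a short proof of a theorem of Chen, Guo and Liao on stopping a discounted semi-Markov process at a jump epoch. The hypotheses are theirs: a denumerable state space, the standard regular condition, and nonnegative costs which may be unbounded. The theorem says that value iteration from zero converges to the value function, that this function solves the optimality equation, and that a hitting time is optimal. We obtain it by passing to the monotone limit in one inequality, which holds for every stopping time and is an equality for the hitting time. Next, for bounded costs, the same inequality gives their result on $\varepsilon$-optimal stopping times with a smaller error bound. Finally, we recover their equivalence with a decision process by a coupling, and solve their maintenance example exactly.

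\section{Introduction}

Optimal stopping problems are usually treated by the martingale method of Snell \cite{S52} or by dynamic programming. For Markov control with nonnegative costs, the basic theory is due to Strauch \cite{S66}; see Bertsekas \cite{B12} and B\"auerle \& Rieder \cite{BR11} for its application to stopping. Among recent works, Jelito \& Stettner \cite{JS21} identified the minimal and maximal solutions of the Bellman equation for risk-sensitive stopping with an unbounded terminal cost; Peng, Stachurski \& Yang \cite{PSY26} treated undiscounted stopping with bounded costs, under a termination condition, by an order-theoretic method.

For semi-Markov processes (SMPs), discounted stopping was studied by Boshuizen \& Gouweleeuw \cite{BG93}. Chen, Guo \& Liao \cite{CGL21} solved the problem for arbitrary nonnegative costs on a denumerable state space, assuming only the regular condition (Assumption \ref{ass} below). They construct a semi-Markov decision process (SMDP), show that it is equivalent to the stopping problem, and then quote the optimality theory of SMDPs due to Huang and Guo. Their paper \cite{CGL21b} takes the same route for a finite horizon and includes a proof of the required theory.

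The decision process can be avoided by the classical verification argument, which is the shortest earlier method that we know. A concise version, for a risk-sensitive discrete-time model, is \cite[Proposition 3.1, Lemma 3.2 and Theorem 3.3]{JS21}. Let $V_n$ be the iterates from zero and $W$ their limit. First, a finite-horizon argument for $V_n$ shows that $W$ is a lower bound for the cost of every stopping time. Then one shows that $W$ solves the optimality equation, uses this equation to build a second martingale from $W$, and applies Fatou's lemma to bound the cost of the hitting time of $\{W=g\}$, where $g$ is the terminal cost.

Our simplification is to remove the second half of this argument. At a state where $W<g$, \emph{every} iterate is smaller than $g$, so every iterate chooses to continue. Hence the finite-horizon inequality of the first half is an equality at the hitting time of $\{W=g\}$, for all horizons at once, and a single monotone limit gives both bounds. The finite-horizon submartingale is classical (see e.g.\ \cite[Proposition 4.1]{JS21}), and the nesting of the stopping sets of the iterates appears in the discussion of optimal stopping in \cite{B12}. We claim only the use of this nesting in place of the verification step, which we have not seen elsewhere.

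The contributions of the paper are the following, all under Assumption \ref{ass}. (1). We prove the main results \cite[Theorems 4.2 and 4.3]{CGL21} in full, see Lemma \ref{key} and Theorem \ref{main}. The proof uses only conditional expectation and monotone convergence, and the optimality equation plays no part in establishing optimality. (2). For bounded costs, the same lemma gives \cite[Theorem 4.5]{CGL21} with a smaller error bound, see Theorem \ref{eps}. (3). Although we do not need it, we also give a short proof of the equivalence \cite[Proposition 3.6 and Theorem 3.7]{CGL21}, see Theorem \ref{equiv}. Numbers of statements in \cite{CGL21} refer to the arXiv version.

Section 2 sets up the model. Section 3 proves the inequality, and Section 4 derives the optimal and $\varepsilon$-optimal stopping times from it. The decision process is treated in Section 5 and the maintenance example in Section 6.

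\section{The stopping model}

Let $S$ be denumerable and let $Q(t,j|i)$ be a semi-Markov kernel on $S$. Thus $Q(\cdot,j|i)$ is non-decreasing and right continuous, $Q(0,j|i)=0$, and $\sum_{j}Q(\infty,j|i)=1$. On the space $\Omega$ of sequences $(i_0,t_1,i_1,t_2,\ldots)$ with $i_n\in S$ and $t_n\in[0,\infty)$, denote the coordinates by $X_0,T_1,X_1,T_2,\ldots$, and put
$$
H_n=(X_0,T_1,X_1,\ldots,T_n,X_n),\qquad \fq_n=\sigma(H_n),\qquad S_n=T_1+\cdots+T_n,
$$
with $S_0=0$. The law $\PP_i$, with expectation $\EE_i$, is determined by $\PP_i(X_0=i)=1$ and
\begin{equation}\label{law}
\PP_i(T_{n+1}\le t,\ X_{n+1}=j\mid\fq_n)=Q(t,j|X_n).
\end{equation}
The SMP is $X(t)=X_n$ for $S_n\le t<S_{n+1}$. We impose the regular condition of \cite{CGL21}.

\begin{ass}\label{ass}
For some $\delta,\epsilon>0$, we have $\sum_{j\in S}Q(\delta,j|i)\le1-\epsilon$ at every $i\in S$.
\end{ass}

Fix a discount rate $\beta>0$, a cost rate $c:S\to[0,\infty)$ and a terminal cost $g:S\to[0,\infty)$. The discount and the cost accumulated at the $n$-th jump are
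$$
D_n=e^{-\beta S_n},\qquad
C_n=\int_0^{S_n}e^{-\beta t}c(X(t))\,\d t=\frac1\beta\sum_{k<n}c(X_k)(D_k-D_{k+1}).
$$
Let $C_\infty=\lim_n C_n$. For $V:S\to[0,\infty)$, define
\begin{align*}
r(i)&=c(i)\int_0^\infty e^{-\beta t}\Big(1-\sum_{j\in S}Q(t,j|i)\Big)\d t=\EE_i[C_1],\\
KV(i)&=\sum_{j\in S}V(j)\int_0^\infty e^{-\beta t}Q(\d t,j|i)=\EE_i[D_1V(X_1)]\in[0,\infty].
\end{align*}
By (\ref{law}), for each $k\ge0$,
\begin{equation}\label{step}
\EE_i[C_{k+1}\mid\fq_k]=C_k+D_k\,r(X_k),\qquad
\EE_i[D_{k+1}V(X_{k+1})\mid\fq_k]=D_k\,KV(X_k).
\end{equation}
Expectations of nonnegative variables may be infinite, so no integrability is required here.

Splitting $\EE_i[D_1]$ according to whether $T_1\le\delta$, Assumption \ref{ass} gives
\begin{equation}\label{gamma}
K1\le\gamma:=1-\epsilon+\epsilon e^{-\beta\delta}<1,\qquad\text{and hence}\qquad
\EE_i[D_n]=K^n1(i)\le\gamma^n.
\end{equation}
Thus $S_n\uparrow\infty$ and $C_\infty=\int_0^\infty e^{-\beta t}c(X(t))\,\d t$ almost surely. This is the only use of the assumption in the main theorem.

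Let $\Gamma$ be the set of $(\fq_n)$-stopping times with values in $\NN\cup\{\infty\}$, where $\NN=\{0,1,\ldots\}$. Since the sojourn times are almost surely positive, $X(S_n)=X_n$, and the cost of $\tau\in\Gamma$ considered in \cite{CGL21} is
$$
R_\tau=C_\tau+\one_{\{\tau<\infty\}}D_\tau\,g(X_\tau),\qquad V^\tau(i)=\EE_i[R_\tau].
$$

\begin{defn}
The value function is $V^*=\inf_{\tau\in\Gamma}V^\tau$. A stopping time $\tau$ is optimal if $V^\tau=V^*$ on $S$, and $\varepsilon$-optimal if $V^\tau\le V^*+\varepsilon$ on $S$. The hitting time of $G\subset S$ is $\inf\{k\in\NN:X_k\in G\}$, with $\inf\varnothing=\infty$.
\end{defn}

\section{The stopped iterates}

Define the operator $T$ and its iterates by
$$
TV=\min\{g,\ r+KV\},\qquad V_0=0,\qquad V_{n+1}=TV_n.
$$
(The function $V_n^*$ of \cite{CGL21} is our $V_{n+1}$.) Since $T$ is monotone and $V_0\le V_1$, we have
$$
0=V_0\le V_1\le V_2\le\cdots\le g.
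$$
For $\tau\in\Gamma$ and $n\ge1$, let
$$
Z_n^\tau=C_{\tau\wedge n}+\one_{\{\tau<n\}}D_\tau\,V_{n-\tau}(X_\tau).
$$

\begin{lem}\label{key}
For all $\tau\in\Gamma$, $n\ge1$ and $i\in S$,
\begin{equation}\label{ineq}
V_n(i)\le\EE_i[Z_n^\tau].
\end{equation}
Equality holds if $V_n(X_k)<g(X_k)$ on $\{\tau>k\}$ for every $k$.
\end{lem}

\begin{proof}
Put $Y_k=C_k+D_kV_{n-k}(X_k)$ for $0\le k\le n$, so that $Y_0=V_n(X_0)$ and $Y_{\tau\wedge n}=Z_n^\tau$. For $k<n$, (\ref{step}) gives
$$
\EE_i[Y_{k+1}\mid\fq_k]=C_k+D_k\,(r+KV_{n-k-1})(X_k)\ \ge\ Y_k .
$$
This is an equality where $V_n(X_k)<g(X_k)$, because there $V_{n-k}(X_k)<g(X_k)$, so the minimum defining $V_{n-k}(X_k)$ equals its second term. As $\{\tau>k\}\in\fq_k$,
$$
\EE_i[Y_{\tau\wedge(k+1)}]
=\EE_i\big[\one_{\{\tau\le k\}}Y_\tau+\one_{\{\tau>k\}}\EE_i[Y_{k+1}\mid\fq_k]\big]
\ge\EE_i[Y_{\tau\wedge k}],
$$
with equality under the stated condition. Apply this for $k=0,\ldots,n-1$.
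\end{proof}

\section{The optimality equation and optimal stopping times}

We can now prove the main theorem. Parts (a) and (b) together are \cite[Theorems 4.2 and 4.3]{CGL21}.

\begin{thm}\label{main}
Under Assumption \ref{ass}, for arbitrary $c,g:S\to[0,\infty)$, we have the following.
\begin{itemize}
\item[(a).] The iterates $V_n$ increase pointwise to $V^*$, and $V^*=TV^*$.
\item[(b).] An optimal stopping time exists. One is the hitting time $\tau^*$ of
$$
S^*=\{i\in S:g(i)=V^*(i)\}=\{i\in S:g(i)=TV^*(i)\}.
$$
\end{itemize}
\end{thm}

\begin{proof}
Let $W=\lim_nV_n\le g$. For each $\tau\in\Gamma$, the variables $Z_n^\tau$ increase with $n$. Monotone convergence in (\ref{ineq}) gives
\begin{equation}\label{limit}
W(i)\ \le\ \EE_i\big[C_\tau+\one_{\{\tau<\infty\}}D_\tau W(X_\tau)\big]\ \le\ V^\tau(i).
\end{equation}
Take for $\tau$ the hitting time of $\{W=g\}$. For $k<\tau$ and all $n$, we have $V_n(X_k)\le W(X_k)<g(X_k)$. So (\ref{ineq}) is an equality for all $n$, and the first inequality in (\ref{limit}) is an equality. So is the second, since $W(X_\tau)=g(X_\tau)$ when $\tau<\infty$. Therefore $W=V^*$ and this hitting time is optimal. Finally, monotone convergence in $V_{n+1}=\min\{g,r+KV_n\}$ gives $V^*=TV^*$.
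\end{proof}

This completes the proof of the main theorem. For computation, one replaces $S^*$ by the set
$$
G_n=\{i\in S:g(i)=V_n(i)\},\qquad n\ge1,
$$
and $\tau^*$ by the hitting time $\tau_n$ of $G_n$. The equality case of Lemma \ref{key} applies to $\tau_n$ by definition, which leads to the next result. We write $\|\cdot\|$ for the supremum norm.

\begin{thm}\label{eps}
Let Assumption \ref{ass} hold, let $c$ and $g$ be bounded, and put $M=\max\{\|c\|/\beta,\|g\|\}$. Then
\begin{equation}\label{error}
V_n\le V^*\le V^{\tau_n}\le V_n+M\gamma^n,\qquad n\ge1.
\end{equation}
Consequently, if $M\gamma^n\le\varepsilon$, we have the following.
\begin{itemize}
\item[(a).] The stopping time $\tau_n$ is $\varepsilon$-optimal.
\item[(b).] If also $g(i)-V_n(i)>\varepsilon$ for every $i\notin G_n$, then $G_n=S^*$ and $\tau_n$ is optimal.
\end{itemize}
\end{thm}

\begin{proof}
Only the last inequality in (\ref{error}) needs proof. For bounded $V,V'\ge0$, the definition of $T$ gives
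\begin{equation}\label{lip}
|TV-TV'|\le K|V-V'|.
\end{equation}
As $V^*=TV^*$ and $0\le V^*\le M$, induction yields $V^*-V_m\le MK^m1$ for all $m\ge0$.

Write $\tau=\tau_n$. By Lemma \ref{key}, $V^\tau(i)-V_n(i)=\EE_i[R_\tau-Z_n^\tau]$. On $\{\tau=k\}$ with $k<n$, we have $g(X_k)=V_n(X_k)=V^*(X_k)$, so by (\ref{step}),
$$
R_\tau-Z_n^\tau=D_k(V^*-V_{n-k})(X_k)\le MD_k\,K^{n-k}1(X_k)=M\,\EE_i[D_n\mid\fq_k].
$$
On $\{\tau\ge n\}$, with the convention $D_\infty=0$,
$$
R_\tau-Z_n^\tau=R_\tau-C_n\le M(D_n-D_\tau)+MD_\tau=MD_n.
$$
Integrating over these events and adding, we get $V^\tau(i)-V_n(i)\le M\,\EE_i[D_n]\le M\gamma^n$. This proves (\ref{error}) and (a).

For (b), the inequalities $V_n\le V^*\le g$ give $G_n\subset S^*$. Outside $G_n$ we have $V^*\le V_n+\varepsilon<g$, which gives the reverse inclusion.
\end{proof}

\begin{rem}
In our indexing, \cite[Theorem 4.5]{CGL21} asserts (a) and (b) for $n=N_\varepsilon+2$, where
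$$
N_\varepsilon=\left\lfloor\frac{\log(\varepsilon\kappa/M')}{\log\gamma_*}\right\rfloor,\qquad
M'=\frac{\|c\|}{\beta}+\|g\|+1,\qquad
\gamma_*=1-\epsilon+\epsilon e^{-\beta\delta^*},
$$
and $\delta^*=\min\{\delta,1/2\}$. The constant $\kappa$ is printed there as $\epsilon-e^{-\beta\delta^*}$, while the proof there uses $1-\gamma_*$. With either reading, $0<\kappa<1$ whenever $N_\varepsilon$ is defined. Since $M\le M'$ and $\gamma\le\gamma_*$, we get $M\gamma^{N_\varepsilon+2}\le M'\gamma_*^{N_\varepsilon+1}\le\varepsilon\kappa\le\varepsilon$. Hence Theorem \ref{eps} contains that result, and it dispenses with the factor $1/(1-\gamma_*)$ in the error bound.
\end{rem}

\section{The associated semi-Markov decision process}

Nothing above depends on this section. The SMDP of \cite{CGL21} has the state space $S\cup\{\Delta\}$ and two actions.
\begin{itemize}
\item Action $0$ is allowed at $i\in S$. It has the kernel $Q(\cdot,\cdot|i)$ and the cost rate $c(i)$.
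\item Action $1$ is allowed everywhere and leads to $\Delta$ after one unit of time. Its cost rate is $\beta g(i)/(1-e^{-\beta})$ at $i\in S$ and $0$ at $\Delta$.
\end{itemize}
A deterministic history-dependent policy $\pi=\{f_n\}$ is a sequence of measurable maps, where $f_n$ assigns to each history $(i_0,a_0,t_1,\ldots,a_{n-1},t_n,i_n)$ an action allowed at $i_n$. Let $U^\pi(i)$ be its expected total cost from $i$, discounted at rate $\beta$.

\begin{defn}
For a history $h$ of the SMP, let $h^0$ be the history of the SMDP obtained by inserting the action $0$ before each sojourn time. The stopping time induced by $\pi$ is $\tau_\pi=\inf\{n\in\NN:f_n(H_n^0)=1\}$.
\end{defn}

\begin{thm}\label{equiv}
Under Assumption \ref{ass}, $U^\pi=V^{\tau_\pi}$ on $S$ for every deterministic history-dependent policy $\pi$. Moreover, every $\tau\in\Gamma$ equals $\tau_\pi$ for some such policy.
\end{thm}

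\begin{proof}
Write $\tau=\tau_\pi$. On $\Omega$, define the actions, sojourn times and states
$$
\hat A_n=\one_{\{n\ge\tau\}},\qquad
(\hat T_n,\hat X_n)=
\begin{cases}(T_n,X_n),&n\le\tau,\\(1,\Delta),&n>\tau,\end{cases}
$$
with $T_0=0$. The resulting history $\hat H_n$ is $\fq_n$-measurable, and $\hat A_n=f_n(\hat H_n)$. Indeed, $\hat H_n=H_n^0$ for $n\le\tau$, and action $1$ is forced for $n>\tau$. Given $\fq_n$, the pair $(\hat T_{n+1},\hat X_{n+1})$ has the law $Q(\cdot,\cdot|\hat X_n)$ if $\hat A_n=0$, and equals $(1,\Delta)$ if $\hat A_n=1$. These properties determine the law of the SMDP under $\pi$. Along each path, its discounted cost is
$$
C_\tau+\one_{\{\tau<\infty\}}\frac{\beta g(X_\tau)}{1-e^{-\beta}}\int_{S_\tau}^{S_\tau+1}e^{-\beta t}\,\d t=R_\tau .
$$
Hence $U^\pi=V^\tau$.

Conversely, given $\tau\in\Gamma$, write $\{\tau=n\}=\{H_n\in B_n\}$ with $B_n$ measurable. Put $f_n(h^0)=\one_{B_n}(h)$, and put $f_n=1$ on all other histories. This is the policy $\pi_\tau$ of \cite{CGL21}. It satisfies $f_n(H_n^0)=\one_{\{\tau=n\}}$, so it induces $\tau$.
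\end{proof}

\section{An application to a three-state maintenance model}

We close by checking the numerical example of \cite[Section 5]{CGL21} against Theorem \ref{main}.

\begin{exm}
Let $S=\{1,2,3\}$, $\beta=0.05$ and $Q(t,j|i)=p_{ij}(1-e^{-u(i)t})$, where
$$
(p_{ij})=\begin{pmatrix}0.8&0.15&0.05\\0.6&0.2&0.2\\0.1&0.1&0.8\end{pmatrix},\qquad
\begin{aligned}u&=(0.1,\,2,\,1),\\c&=(5,\,30,\,80),\\g&=(300,\,350,\,400).\end{aligned}
$$
Assumption \ref{ass} holds with $\delta=1$ and $\epsilon=e^{-2}$, and
$$
(r+KV)(i)=\frac{c(i)+u(i)\sum_jp_{ij}V(j)}{\beta+u(i)}.
$$
Set $V(3)=400$. The equations $V=r+KV$ at the states $1$ and $2$ become
$$
0.07\,V(1)-0.015\,V(2)=7,\qquad -1.2\,V(1)+1.65\,V(2)=190.
$$
They give $V(1)=1920/13<300$ and $V(2)=8680/39<350$. Also $(r+KV)(3)>416>g(3)$, so $V=TV$. By (\ref{gamma}) and (\ref{lip}), $T$ has at most one bounded fixed point. Theorem \ref{main} therefore yields
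$$
V^*=\Big(\frac{1920}{13},\ \frac{8680}{39},\ 400\Big),\qquad \tau^*=\inf\{n\in\NN:X_n=3\},
$$
in agreement with the values computed in \cite{CGL21}.
\end{exm}

\end{document}
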